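# Bellman Error Centering under Arbitrary Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when Q-learning keeps its classical convergence guarantee after Bellman error centering (value-based reward centering) is added. Let $n$ be the number of state-action pairs, $\gamma$ the discount factor, and $\eta=\kappa/n$ the ratio of the centering step size to the value step size. We prove that centered Q-learning converges on every finite MDP, under every exploration scheme allowed by the classical theorem, **if and only if $\gamma(1+\kappa)\le 1$**. Beyond this boundary the values can diverge. The greedy action can also be wrong infinitely often, even in a deterministic bandit where every arm is always tried with probability bounded away from zero.

No positive discount factor is safe at a fixed $\eta$. The smallest counterexample has size within a constant factor of $2+(1-\gamma)(1+\eta)/(\gamma\eta)$. Divergence also occurs under plain cyclic sweeps with arbitrarily small constant step sizes. In contrast, with a stationary behavior policy and vanishing step sizes, a range of discount factors is safe for all $n$ and $\eta$. The main tool is a norm on subset sums of the value table, whose weights give both the convergence proof and the matching counterexample.

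## 1. Introduction

Reinforcement learning (RL) agents rarely collect data with one fixed policy. They change their exploration as they learn, replay old transitions, and plan in whatever order is convenient. Tabular Q-learning tolerates all of this. It converges whenever the step sizes received by each state-action pair have an infinite sum and a finite sum of squares (Watkins & Dayan, 1992; Jaakkola et al., 1994; Tsitsiklis, 1994). Its weakness is a long horizon: the values share an offset of order $1/(1-\gamma)$, which every entry must learn separately. A long line of work removes this offset with one shared scalar.

For the average reward criterion, Abounadi et al. (2001) analyzed RVI Q-learning, and Wan et al. (2021) introduced differential Q-learning. Both proofs use visit-count step sizes and comparable update frequencies. An example of Tsitsiklis, reported by Bertsekas (1982), shows that undiscounted relative value iteration can fail under unrestricted asynchrony. For a stationary behavior policy and a common step size, Blaser et al. (2026) gave sufficient conditions for the convergence of differential TD, and Antrobius & Zhang (2026) showed that it can diverge.

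For the discounted criterion, Devraj & Meyn (2022) proposed relative Q-learning, and Sakha et al. (2026) studied its TD version with linear features. Naik et al. (2024) proposed value-based reward centering and reported large empirical gains. They proved convergence of the tabular algorithm for a stationary behavior policy with per-pair step sizes. Chen et al. (2025) observed that this method centers the Bellman error. They proved that off-policy centered TD has a positive definite key matrix on two-state problems and saw it converge on Baird's seven-state example. They suggested that centering is a stabilizing correction, and left control to future work.

These works leave three questions open.

(1) Does centered Q-learning retain the guarantee of Q-learning under arbitrary exploration? The positive results above restrict the exploration, and the negative ones concern $\gamma=1$.

(2) Does the stability found with two states persist in larger problems?

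(3) How much of the benefit of centering is compatible with that guarantee?

**Our contributions** answer these questions.

(1) We find the exact boundary of convergence under arbitrary exploration, $\gamma(1+\kappa)\le1$.

(2) For every $\gamma$ and $\eta$, we determine the size of the smallest counterexample up to an absolute constant, and asymptotically as $\eta\to0$. Two is the largest size that is always safe.

(3) We show that safe centering speeds up the decay of a common offset by a factor of at most $1+1/\gamma$. As $\gamma\to1$, unequal gains cannot improve this factor.

(4) We prove that for a stationary behavior policy and a common vanishing step size, $\gamma\le1/10$ suffices for all $n$ and $\eta$. The failures at small $\gamma$ are therefore invisible to an analysis of the stationary mean dynamics.

## 2. Background

### 2.1 Markov Decision Process

Consider a Markov decision process (MDP) with finitely many states and actions, transition probabilities $P(s,a,s')$, a deterministic reward function $R(s,a,s')$, and a discount factor $\gamma\in(0,1)$. Number the state-action pairs $i=1,\dots,n$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The Bellman optimality operator is

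$$(\mathcal TQ)(s,a)=\sum_{s'}P(s,a,s')\Big[R(s,a,s')+\gamma\max_{a'}Q(s',a')\Big].$$

It is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixpoint $Q^*$, and $\mathcal T(Q+c\mathbf 1)=\mathcal TQ+\gamma c\mathbf 1$.

At step $t$, the learner selects a pair $i_t$ and a step size $\alpha_t\ge0$. Let $\mathcal F_t$ contain the past and these two choices. The learner then observes a successor $s'_t\sim P(i_t,\cdot)$ and its reward $r_{t+1}$. We call the run **admissible** if, almost surely,

$$\sum_t\alpha_t\mathbb 1\{i_t=i\}=\infty\quad\text{for all }i,\qquad \sum_t\alpha_t^2<\infty. \tag{1}$$

These are the conditions of the classical Q-learning theorem. They cover both single trajectories and simulators. That theorem rests on the following result.

**Lemma 2.1** (Singh et al., 2000, Lemma 1; see also Jaakkola et al., 1994). *Let $j$ range over a finite set, and let*

$$X_{t+1}(j)=(1-a_t(j))X_t(j)+a_t(j)\big(F_t(j)+\zeta_t(j)\big),$$

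*where $X_t,a_t,F_t$ are $\mathcal F_t$-measurable. Assume that, almost surely, $a_t(j)\in[0,1]$, $\sum_ta_t(j)=\infty$ and $\sum_ta_t(j)^2<\infty$. Assume also that, for a weighted maximum norm and constants $c<1$ and $K$,*

$$\|F_t\|\le c\|X_t\|,\qquad \mathbb E[\zeta_t(j)\mid\mathcal F_t]=0,\qquad \mathbb E[\zeta_t(j)^2\mid\mathcal F_t]\le K(1+\|X_t\|^2).$$

*Then $X_t\to0$ almost surely.*

### 2.2 Bellman Error Centering

Centered Q-learning (Naik et al., 2024) keeps a table $Q_t$ and a scalar $\bar r_t$:

$$
\begin{aligned}
\bar\delta_t&=r_{t+1}-\bar r_t+\gamma\max_{a'}Q_t(s'_t,a')-Q_t(i_t),\\
Q_{t+1}&=Q_t+\alpha_t\bar\delta_t\,e_{i_t},\\
\bar r_{t+1}&=\bar r_t+\eta\alpha_t\bar\delta_t .
\end{aligned}\tag{2}
$$

We call $\eta>0$ the gain and $\kappa=\eta n$ the **total gain**. In admissible runs we also assume $(1+\eta)\alpha_t<1$, which by (1) always holds after finitely many steps.

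The prediction version is tabular off-policy centered TD. Its table is indexed by states, it bootstraps from $V_t(s'_t)$, and it multiplies both increments by the importance ratio $\rho_t=\pi(a_t|s_t)/\mu_t(a_t|s_t)$.

## 3. The Stability Boundary

### 3.1 On the Fixpoint Solution

The quantity $c_0=\bar r_t-\eta\mathbf 1^\top Q_t$ is conserved by (2). As in Naik et al. (2024), the corresponding fixpoint is

$$Q_\infty=Q^*-\frac{\bar r_\infty}{1-\gamma}\mathbf 1,\qquad \bar r_\infty=\frac{(1-\gamma)(c_0+\eta\mathbf 1^\top Q^*)}{1-\gamma+\kappa}. \tag{3}$$

It satisfies $\mathcal TQ_\infty-Q_\infty=\bar r_\infty\mathbf 1$ and $\bar r_\infty=c_0+\eta\mathbf 1^\top Q_\infty$, and its greedy policies are optimal.

Put $x_t=Q_t-Q_\infty$, so that $\bar r_t-\bar r_\infty=\eta\mathbf 1^\top x_t$. Then (2) becomes

$$x_{t+1}=x_t+\alpha_t\big(u_t+\xi_t-x_t(i_t)-\eta\mathbf 1^\top x_t\big)e_{i_t}, \tag{4}$$

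where $u_t=(\mathcal TQ_t-\mathcal TQ_\infty)(i_t)$ is $\mathcal F_t$-measurable and $\xi_t$ is the sampling noise. For some constant $K$,

$$|u_t|\le\gamma\|x_t\|_\infty,\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le K(1+\|x_t\|_\infty^2). \tag{5}$$

The prediction version also has the form (4)–(5), provided the behavior policies cover $\pi$ with uniformly bounded ratios. There $n$ counts states, $\mathcal T$ is replaced by $\mathcal T^\pi$, and the action is drawn after $\mathcal F_t$.

The total gain measures the benefit of centering. The expected centered error at $x=c\mathbf 1$ is $-(1-\gamma+\kappa)c$, so the restoring rate of a common offset rises from $1-\gamma$ to $1-\gamma+\kappa$. With zero initialization, the mean entry of $Q_\infty$ is the fraction $(1-\gamma)/(1-\gamma+\kappa)$ of the mean entry of $Q^*$.

### 3.2 Revisit the Update through Subset Sums

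A direct maximum-norm argument proves convergence when $\gamma+(n-2)\eta<1$, which for large $n$ means $\kappa\le1-\gamma$. To reach the exact boundary, we track the sums

$$x(U)=\sum_{i\in U}x(i),\qquad U\subseteq\{1,\dots,n\}.$$

Bounding subset sums is a familiar device in majorization theory (Marshall et al., 2011). The weights that suit centering are

$$w_k=k\big(1+\eta(n-k)\big),\quad 0\le k\le n,\qquad\quad \|x\|_w=\max_{U\ne\emptyset}\frac{|x(U)|}{w_{|U|}}. \tag{6}$$

In particular, $\|x\|_\infty\le w_1\|x\|_w$.

**Lemma 3.1.** *For $1\le k\le n$,*

$$(1+\eta)w_k=w_{k-1}+\eta w_{n-k}+(1+\eta). \tag{7}$$

*Proof.* We have $w_{k-1}=(k-1)(1+\eta)+\eta(k-1)(n-k)$ and $\eta w_{n-k}=\eta(n-k)+\eta^2k(n-k)$. Their sum is $(1+\eta)\big(k-1+\eta k(n-k)\big)=(1+\eta)(w_k-1)$. ∎

### 3.3 Main Result

Call $(\gamma,\eta,n)$ **safe** if $Q_t\to Q_\infty$ almost surely for every MDP with $n$ pairs, every initialization and every admissible run. Define

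$$n_c(\gamma,\eta)=2+\frac{(1-\gamma)(1+\eta)}{\gamma\eta}.$$

**Theorem 3.2** (Stability boundary). *Let $\gamma\in(0,1)$.*

*(a) Fix $\kappa>0$. The triple $(\gamma,\kappa/n,n)$ is safe for every $n$ if and only if $\gamma(1+\kappa)\le1$.*

*(b) Fix $\eta>0$, and let $n^*$ be the least $n$ for which $(\gamma,\eta,n)$ is not safe. Then $n_c\le n^*\le Cn_c$ for an absolute constant $C$. For each $\gamma$, $n^*/n_c\to1$ as $\eta\to0$.*

Sections 4 and 5 prove the two directions, and Section 5.4 combines them.

## 4. Proof of Convergence under Arbitrary Exploration

We show that the subset sums obey an asynchronous contraction of the classical kind.

**Theorem 4.1** (Convergence of centered Q-learning and centered TD). *Suppose that*

$$\gamma\big(1+(n-1)\eta\big)<1+\eta, \tag{8}$$

*or equivalently $n<n_c(\gamma,\eta)$. Then every admissible run of (4)–(5) satisfies $x_t\to0$ almost surely. In particular, $(Q_t,\bar r_t)$ converges to the fixpoint (3).*

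*Proof.* Fix a nonempty $U$ and let $k=|U|$. If $i_t\notin U$, then $x_{t+1}(U)=x_t(U)$. If $i_t\in U$, substitute

$$x_t(i_t)=x_t(U)-x_t(U\setminus\{i_t\}),\qquad \mathbf 1^\top x_t=x_t(U)+x_t(U^c)$$

in (4). In both cases,

$$x_{t+1}(U)=(1-a_t(U))\,x_t(U)+a_t(U)\Big(F_t(U)+\frac{\xi_t}{1+\eta}\Big),$$

where

$$a_t(U)=(1+\eta)\alpha_t\mathbb 1\{i_t\in U\},\qquad F_t(U)=\mathbb 1\{i_t\in U\}\,\frac{u_t+x_t(U\setminus\{i_t\})-\eta\,x_t(U^c)}{1+\eta}.$$

Condition (8) says that $\sigma=1-\gamma w_1/(1+\eta)$ is positive. By (5) and (7),

$$|F_t(U)|\le\frac{\gamma w_1+w_{k-1}+\eta w_{n-k}}{1+\eta}\,\|x_t\|_w=(w_k-\sigma)\|x_t\|_w .$$

Therefore

$$\max_{U\neq\emptyset}\frac{|F_t(U)|}{w_{|U|}}\le\Big(1-\frac{\sigma}{\max_kw_k}\Big)\|x_t\|_w .$$

The step sizes $a_t(U)$ satisfy the conditions of Lemma 2.1 by (1), and the noise satisfies them by (5). Applying that lemma to the $2^n-1$ subset sums gives $x_t(U)\to0$ for every $U$. Singletons give the claim. ∎

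## 5. Proof of Divergence beyond the Boundary

We first turn an unstable order of updates into an admissible run. We then give two such orders. A star locates the exact boundary, and a ring covers all remaining gains.

### 5.1 From Unstable Orders to Admissible Runs

Consider an MDP with one action per state, arbitrary rewards, and a deterministic transition matrix $\mathbf P$. There is no transition noise, and (4) reads

$$x_{t+1}=(I-\alpha_te_{i_t}e_{i_t}^\top B)x_t,\qquad B=I-\gamma \mathbf P+\eta\mathbf 1\mathbf 1^\top. \tag{9}$$

Each step matrix has determinant $1-\alpha_tB_{i_ti_t}>0$. The map $(Q_0,\bar r_0)\mapsto x_0$ is affine and onto, so a statement for Lebesgue-almost every $x_0$ holds for almost every initialization.

To **relax** coordinate $i$ is to change $x(i)$ so that $(Bx)(i)=0$. The matrix of this operation is

$$J_i=I-e_ie_i^\top B/B_{ii}=\lim_{\tau\to\infty}\exp(-\tau e_ie_i^\top B).$$

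Write $\operatorname{spr}$ for the spectral radius. The next lemma is a standard Perron-type fact, which we prove in the form we need.

**Lemma 5.1.** *Let invertible matrices $M_j$ converge to $M$, with $\operatorname{spr}(M)>1$, and let $v_j=M_j\cdots M_1v_0$. For every $v_0$ outside a proper subspace, $\|v_j\|\to\infty$. If the eigenvalue of $M$ of largest modulus is unique and simple, then for these $v_0$ the direction of $v_j$ also approaches its eigenline.*

*Proof.* Choose $\lambda\in(1,\operatorname{spr}M)$ above every eigenvalue modulus that is smaller than $\operatorname{spr}M$. Split $\mathbb R^n=E_+\oplus E_-$ according to the eigenvalues outside and inside the circle of radius $\lambda$. There are $\epsilon>0$ and norms such that $|Mv|\ge(\lambda+2\epsilon)|v|$ on $E_+$ and $|Mv|\le(\lambda-2\epsilon)|v|$ on $E_-$. Put $|v|=\max(|v^+|,|v^-|)$.

Choose $j_0$ so that $|M_j-M|\le\epsilon$ for $j\ge j_0$. Such an $M_j$ preserves the cone $\mathcal K=\{|v^+|\ge|v^-|\}$ and expands its vectors by at least $\lambda+\epsilon$. If $v$ and $M_jv$ both lie outside $\mathcal K$, then $|M_jv|\le\lambda|v|$.

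The vectors $v_0$ for which $\lambda^{-j}v_j$ is bounded form a subspace. It is proper, because by invertibility some orbit is at a nonzero point of $\mathcal K$ at time $j_0$. An orbit starting outside this subspace must enter $\mathcal K\setminus\{0\}$ after $j_0$, so it tends to infinity. From then on, the ratios $q_j=|v_j^-|/|v_j^+|$ satisfy

$$q_j\le\frac{(\lambda-2\epsilon)q_{j-1}+|M_j-M|}{\lambda+\epsilon},$$

and hence tend to zero. ∎

Given distributions $d_1,\dots,d_L$ on the pairs, a length $\tau$ and a floor $p\in(0,1/n)$, define **periodic exploration** as follows. In phase $\ell$, draw pairs independently from $(1-np)d_\ell+p\mathbf 1$ until the step sizes of the phase sum to at least $\tau$. Phases $1,\dots,L$ form a cycle, which is repeated forever. Every pair has probability at least $p$ at every step.

**Lemma 5.2.** *Let $D_\ell=\operatorname{diag}(d_\ell)$. Suppose that $e^{-\tau D_LB}\cdots e^{-\tau D_1B}\to M$ as $\tau\to\infty$, with $\operatorname{spr}(M)>1$.*

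*(i) Take $\tau$ sufficiently large, and then $p$ sufficiently small. Let $\alpha_t$ be deterministic, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$ and $\alpha_t\max_iB_{ii}<1$. Then periodic exploration is admissible, and for almost every $x_0$, $\|x_t\|\to\infty$ almost surely.*

*(ii) If each $d_\ell$ is a point mass, divergence also occurs under a deterministic order when such step sizes are indexed by the visit count of each pair.*

*Proof.* (i) The series $\sum_t\alpha_t\big(\mathbb 1\{i_t=i\}-\Pr(i_t=i)\big)$ converges almost surely. Since $\Pr(i_t=i)\ge p$, this gives (1).

Let $D$ be the diagonal matrix of sampling probabilities in the current phase. Let $\Pi_t$ be the product of the step matrices since that phase began. The $\Pi_t$ are uniformly bounded, and within a phase

$$\Pi_{t+1}=(I-\alpha_tDB)\Pi_t-\alpha_t(e_{i_t}e_{i_t}^\top-D)B\Pi_t .$$

The last terms are martingale differences with summable variances. Their series converges almost surely, so their partial sums within a phase tend to zero uniformly. Since $\alpha_t\to0$, the discrete Gronwall inequality shows that the product over the phase tends to $e^{-\tau DB}$.

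The cycle matrices therefore converge almost surely. Their limit is as close to $M$ as we wish when $\tau$ is large and $p$ is small, so its spectral radius exceeds one. Lemma 5.1 and Fubini's theorem give the claim.

(ii) The matrix $I-J_i$ is idempotent. Consecutive updates of coordinate $i$ with step sizes $a_k$ thus have product

$$J_i+\prod_k(1-a_kB_{ii})\,(I-J_i).$$

In cycle $j$, continue each phase until this scalar product is below $1/(j+1)$. The cycle matrices converge to $M$, and Lemma 5.1 applies. The run is admissible whenever each coordinate occurs in the cycle, as it does in our applications. ∎

### 5.2 The Star and the Bandit

The **star** has $m=n-1$ leaves $1,\dots,m$ and a hub $n$, and every state moves to the hub. This is the target chain of Baird's (1995) example, here with a lookup table. The **bandit** has one state, $n$ actions and deterministic rewards, and action $n$ has the strictly largest reward.

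**Theorem 5.3** (Divergence on the star). *Suppose that*

$$(n-1)\,\eta\,(\gamma-\eta)>(1+\eta)(1-\gamma+\eta). \tag{10}$$

*There is a periodic exploration scheme such that, for all step sizes as in Lemma 5.2(i) and almost every initialization, the following hold almost surely.*

*(a) On the star, $\|Q_t\|\to\infty$.*

*(b) On the bandit, at infinitely many times every greedy action is suboptimal.*

*Conclusion (a) also holds with visit-count step sizes under a deterministic order.*

*Proof.* (a) Relax the coordinates in the order

$$n,\ 1,2,\dots,m,\ n,\ m,m-1,\dots,1 .$$

Let $y_k$ be the sum of the last $k$ leaves before the forward sweep. Let $y'_k$ be the sum of the first $k$ leaves after it, with $y_0=y'_0=0$. Relaxing the hub sets

$$x(n)=-\frac{\eta\,y_m}{1-\gamma+\eta}. \tag{11}$$

Just after leaf $k$ is relaxed, the leaves sum to $y'_k+y_{m-k}$. The equation $(Bx)(k)=0$ is then

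$$(y'_k-y'_{k-1})+\eta(y'_k+y_{m-k})=(\gamma-\eta)\,x(n).$$

Using (11), we obtain

$$(1+\eta)y'_k=y'_{k-1}-\eta\,y_{m-k}-\theta\,y_m,\qquad\theta=\frac{\eta(\gamma-\eta)}{1-\gamma+\eta}. \tag{12}$$

Condition (10) says that $\theta m>1+\eta$, so $\theta>0$. Solving (12) in increasing order of $k$ gives $y'=-Gy$, where $G$ is a nonnegative $m\times m$ matrix whose last row and last column are positive.

The backward sweep is the mirror image of the forward sweep, and its input vector is $y'$. A full cycle therefore maps $y$ to $G^2y$. The old hub value is overwritten at the start, so the nonzero eigenvalues of the cycle matrix $M$ are those of $G^2$.

Now take the weights (6) for $m$ coordinates, $\tilde w_k=k(1+\eta(m-k))$, and note that $\tilde w_m=m$. The vector $g=G\tilde w$ satisfies

$$(1+\eta)g_k=g_{k-1}+\eta\tilde w_{m-k}+\theta m,\qquad g_0=0 .$$

Subtracting (7) gives

$$(1+\eta)(g_k-\tilde w_k)=(g_{k-1}-\tilde w_{k-1})+\theta m-(1+\eta).$$

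By induction, $G\tilde w>\tilde w>0$ entrywise. Hence $\operatorname{spr}(G)>1$, and Lemma 5.2 proves (a) for both kinds of step size.

(b) Every entry of $G^2$ is positive. By the Perron–Frobenius theorem, $M$ has a simple, strictly dominant eigenvalue, with an eigenvector $v$ for which $y>0$. Define

$$\varphi(x)=\frac1m\sum_{i\le m}x(i)-x(n).$$

Starting from $v$, the leaves have a positive sum at the first hub relaxation and a negative sum at the second. By (11), $\varphi$ is positive after the first and negative after the second. Choose $\tau$ large and $p$ small enough that the simple dominant eigenvalue and these two strict inequalities persist for the limiting phase matrices of Lemma 5.2.

Fix a sequence of sampled actions along which the phase matrices converge. Suppose that action $n$ attains the maximum of $Q_t$ at all times from the start of cycle $j$. It also attains the maximum of $Q_\infty$, so $u_t=\gamma x_t(n)$. The errors then follow the star recursion.

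Apply Lemma 5.1 from cycle $j$. Unless the error at that time lies in a certain proper subspace, it tends to infinity along the dominant eigenline. For either orientation along that line, $\varphi$ is positive at the end of one of the two hub phases. Thus $\limsup_t\varphi(x_t)=\infty$. This is impossible, because $Q_t(i)\le Q_t(n)$ for all $i$ implies $\varphi(x_t)\le-\varphi(Q_\infty)$.

The error at the start of cycle $j$ must therefore lie in that proper subspace. Each bandit update is piecewise affine in $x_t$, with finitely many pieces. Their determinants are $1-\alpha_t(1+\eta)$ or $1-\alpha_t(1+\eta-\gamma)$, both positive. Preimages of null sets are thus null, so the supposition holds only for a null set of $x_0$. Taking the union over $j$ and using Fubini's theorem proves (b). ∎

The bandit run is a single trajectory under a time-varying behavior policy. It needs no simulator.

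**Remark 5.4.** For the general recursion (4)–(5), which allows the bootstrap target to change with time, the threshold in (8) is exact for each $n$. Sweep all $n$ coordinates alternately forward and backward, and let every coordinate bootstrap from the first one of the current sweep. In place of (12) we get

$$(1+\eta)y'_k=y'_{k-1}-\eta y_{n-k}+\gamma y'_1 .$$

Again $y'=-Gy$ with $G\ge0$. For $g=Gw$, identity (7) gives $(1+\eta-\gamma)(g_1-w_1)=\gamma w_1-(1+\eta)$. If $\gamma w_1>1+\eta$, then $g_1>w_1$ and $\gamma g_1>1+\eta$, and the same induction gives $Gw>w$. The construction in Lemma 5.2(ii) yields divergence.

### 5.3 The Ring

Condition (10) requires $\eta<\gamma$. The next example works for every gain. The **ring** has states $0,\dots,n-1$, where $4$ divides $n$, and state $i$ moves to $i-n/4 \pmod n$.

**Theorem 5.5** (Divergence under cyclic sweeps). *Let $\gamma\in(0,1)$.*

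*(a) Use any constant step sizes $\alpha\in(0,1]$ for the table and $\beta=\eta\alpha\in(0,1]$ for $\bar r$, and let $i_t=t\bmod n$. If $n\ge200/(\gamma\beta)$, then $\|Q_t\|\to\infty$ on the ring for almost every initialization.*

*(b) If $n\ge200(1+\eta)/(\gamma\eta)$, then the ring has divergent admissible runs of both kinds in Lemma 5.2.*

*Proof.* (a) Let $v_t=x_{t+1}(i_t)$ be the error written at step $t$. The table holds the last $n$ values written, so

$$v_t=v_{t-n}+\alpha(\gamma v_{t-n/4}-v_{t-n})-\beta\sum_{j=1}^nv_{t-j}.$$

For $\lambda\notin\{0,1,1-\beta\}$, the sequence $v_t=\lambda^t$ is a solution exactly when

$$\lambda^n-1=\alpha\Psi,\qquad \Psi=\frac{q}{1+q}\big(\gamma\lambda^{3n/4}-1\big),\qquad q=\frac{\lambda-1}{\beta}. \tag{13}$$

In that case $\lambda^n$ is an eigenvalue of the sweep matrix. Put

$$\lambda=e^{(2\pi\mathrm i+z)/n},\qquad\epsilon=\frac{2\pi}{n\beta}\le\frac{\gamma}{30},\qquad z_0=\alpha\epsilon(\gamma-\mathrm i).$$

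Consider the disc $|z-z_0|\le\alpha\epsilon\gamma/2$. On it, $\operatorname{Re}z>0$ and $|z|\le2\alpha\epsilon$. We also have $\lambda=\exp\big(\beta\epsilon(\mathrm i+z/2\pi)\big)$ and $\lambda^{3n/4}=-\mathrm i\,e^{3z/4}$. The bound $|e^y-1-y|\le|y|^2$ for $|y|\le1$ gives

$$|q-\mathrm i\epsilon|\le1.4\,\epsilon^2,\qquad\Big|\frac q{1+q}-\mathrm i\epsilon\Big|\le3\epsilon^2,\qquad\big|(\gamma\lambda^{3n/4}-1)+(1+\mathrm i\gamma)\big|\le2\epsilon .$$

Hence $|\Psi-\epsilon(\gamma-\mathrm i)|\le3\epsilon^2(\sqrt2+2\epsilon)+2\epsilon^2\le7\epsilon^2$. It follows that

$$\big|(e^z-1-\alpha\Psi)-(z-z_0)\big|\le4\alpha\epsilon^2+7\alpha\epsilon^2<\frac{\alpha\epsilon\gamma}2 .$$

By Rouché's theorem, (13) has a root in the disc. For this root, $|\lambda^n|=e^{\operatorname{Re}z}>1$. The sweep matrix is fixed, so all initial errors outside a proper subspace tend to infinity.

(b) With $\alpha=1/(1+\eta)$ and $\beta=\eta/(1+\eta)$, each step in (a) is a relaxation. Thus $\operatorname{spr}(J_{n-1}\cdots J_0)>1$, and Lemma 5.2 applies. ∎

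The factor $q/(1+q)$ explains why any positive discount suffices. Subtracting a running mean turns a slow oscillation of the Bellman error by almost a quarter period. Bootstrapping then needs to supply only a small further rotation.

### 5.4 Proof of Theorem 3.2

(a) Let $\eta=\kappa/n$. If $\gamma(1+\kappa)\le1$, then (8) holds for every $n$. As $n\to\infty$, the two sides of (10) tend to $\gamma\kappa$ and $1-\gamma$. So if $\gamma(1+\kappa)>1$, then (10) holds for large $n$.

(b) Theorem 4.1 gives $n^*\ge n_c$. For $\eta<\gamma$, Theorem 5.3 gives

$$n^*\le2+\frac{(1+\eta)(1-\gamma+\eta)}{\eta(\gamma-\eta)}.$$

This bound is asymptotic to $n_c$ as $\eta\to0$. It is at most $2n_c+3$ when $\gamma\ge1/2$ and $\eta\le1/4$.

For the other parameters, Theorem 5.5 gives $n^*\le4+200(1+\eta)/(\gamma\eta)$. This is at most $400n_c$ when $\gamma<1/2$, and at most $2004$ when $\gamma\ge1/2$ and $\eta>1/4$. Since $n_c>2$, we may take $C=1002$. ∎

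## 6. Proof of Convergence under a Stationary Behavior Policy

At a fixed gain, Theorem 3.2 leaves no discount factor that is safe for all table sizes. This section shows that stationary sampling with a common vanishing step size behaves differently.

**Theorem 6.1** (Convergence for all table sizes and gains). *Let $\gamma\le1/10$ and $\eta>0$. Suppose that the data form one trajectory of a stationary behavior policy whose chain on state-action pairs is irreducible and aperiodic. Let $\alpha_t=c_1/(t+c_2)^\nu$, with $c_1,c_2>0$ and $\nu\in(1/2,1]$. Then centered Q-learning converges almost surely to (3).*

We use a small-gain argument (Zames, 1966) in a Hölder seminorm on trajectories,

$$[u]=\sup_{t\in\mathbb R,\ h>0}\frac{\|u(t)-u(t-h)\|_\infty}{\sqrt h}.$$

Let $d>0$ be the stationary distribution on pairs, and put $D=\operatorname{diag}(d)$ and $A=D(I+\eta\mathbf 1\mathbf 1^\top)$. The matrix $A$ is similar to the symmetric positive definite matrix $\tilde A=D^{1/2}(I+\eta\mathbf 1\mathbf 1^\top)D^{1/2}$. For bounded continuous $u$, the unique bounded solution on $\mathbb R$ of $\dot x=-Ax+Du$ is therefore

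$$(\mathcal Lu)(t)=\int_0^\infty e^{-A\tau}Du(t-\tau)\,d\tau .$$

The following estimate adapts the classical Hölder bound for singular integrals. Its constant does not depend on $n$, $d$ or $\eta$.

**Lemma 6.2.** *For every bounded Lipschitz $u:\mathbb R\to\mathbb R^n$, we have $[\mathcal Lu]\le9.6\,[u]$.*

*Proof.* Let $x=\mathcal Lu$ and $\omega=\eta\mathbf 1^\top x$. Then $\dot x_j=d_j(u_j-\omega-x_j)$, so $x_j$ is the convolution of $u_j-\omega$ with a probability density. Hence $[x]\le[u]+[\omega]$, and it remains to show that $[\omega]\le8.6[u]$.

We have $\omega=\sum_jb_j*u_j$, where $b_j(\tau)=\eta\mathbf 1^\top e^{-A\tau}De_j$ for $\tau\ge0$. Taking Laplace transforms in the equations for $x_j$ gives

$$\hat b_j(z)=\frac{q_j(z)}{1/\eta+\sum_lq_l(z)},\qquad q_j(z)=\frac{d_j}{z+d_j}.$$

The sum $b=\sum_jb_j=\eta\mathbf 1^\top D^{1/2}e^{-\tilde A\tau}D^{1/2}\mathbf 1$ is nonnegative, and its integral is $\hat b(0)=\kappa/(1+\kappa)<1$. Also $\hat b_j=\eta q_j(1-\hat b)$. Thus $h\mapsto\int_0^hb_j$ is the convolution of the nonnegative functions $\eta d_je^{-d_j\tau}$ and $1-\int_0^\tau b$. Consequently,

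$$\sum_j\Big|\int_0^hb_j\Big|=\int_0^hb\le1. \tag{14}$$

On either ray $\arg z=\pm3\pi/4$, the numbers $1/\eta,q_1(z),\dots,q_n(z)$ lie in a sector of opening $3\pi/4$. Projecting on its bisector gives

$$\sum_j|\hat b_j(z)|\le K_0:=1/\cos(3\pi/8).$$

Each $\hat b_j$ is rational, vanishes at infinity, and has its poles on the negative real axis. The Laplace inversion integral may therefore be taken along these two rays. For $\tau>0$ this gives

$$\sum_j|b_j(\tau)|\le\frac{K_0}\pi\int_0^\infty e^{-r\tau/\sqrt2}dr=\frac{\sqrt2K_0}{\pi\tau},\qquad\sum_j|b_j'(\tau)|\le\frac{2K_0}{\pi\tau^2}. \tag{15}$$

Fix $t$ and $h$, and write $v_j(\tau)=u_j(t-\tau)$. Rearranging the two convolutions gives

$$
\begin{aligned}
\omega(t)-\omega(t-h)=\sum_j\Big[&\big(v_j(0)-v_j(h)\big)\int_0^hb_j+\int_0^hb_j(\tau)\big(v_j(\tau)-v_j(0)\big)d\tau\\
&+\int_0^\infty\big(b_j(\tau+h)-b_j(\tau)\big)\big(v_j(\tau+h)-v_j(h)\big)d\tau\Big].
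\end{aligned}
$$

By (14) and (15), its absolute value is at most $[u]$ times

$$\sqrt h+\frac{\sqrt2K_0}\pi\int_0^h\frac{d\tau}{\sqrt\tau}+\frac{2K_0}\pi\int_0^\infty\Big(\frac1\tau-\frac1{\tau+h}\Big)\sqrt\tau\,d\tau=\Big(1+\frac{2\sqrt2K_0}\pi+2K_0\Big)\sqrt h .$$

Since $K_0<2.614$, the constant is below $8.6$. ∎

**Lemma 6.3.** *Let $\gamma\le1/10$. Let $F$ be $\gamma$-Lipschitz in $\|\cdot\|_\infty$, with $F(0)=0$ and $F(x+c\mathbf 1)=F(x)+\gamma c\mathbf 1$. Then the origin is globally asymptotically stable for*

$$\dot x=-Ax+DF(x), \tag{16}$$

*and $x\equiv0$ is the only solution bounded on all of $\mathbb R$.*

*Proof.* Below, $C$ denotes constants depending only on $d$, $\eta$ and $\gamma$. The linear map $y=x+\frac{\eta\mathbf 1^\top x}{1-\gamma}\mathbf 1$ is invertible, and $F(y)-y=F(x)-x-\eta\mathbf 1\mathbf 1^\top x$. Since $\|F(y)-y\|_\infty\ge(1-\gamma)\|y\|_\infty$, every solution satisfies

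$$\|x(t)\|\le C\|\dot x(t)\|. \tag{17}$$

A solution bounded on $\mathbb R$ is Lipschitz, so $[x]<\infty$, and it satisfies $x=\mathcal L(F\circ x)$. Lemma 6.2 gives $[x]\le0.96[x]$. Thus $x$ is constant, and it is zero by (17).

Now take a solution on $[0,\infty)$ and any $T>0$. Let $u=F\circ x$ on $[0,T]$, extended constantly on both sides. Then $[u]\le\gamma[x]_T$, where $[x]_T$ is the seminorm restricted to $[0,T]$. On that interval,

$$x(t)=(\mathcal Lu)(t)+e^{-At}\big(x(0)-A^{-1}DF(x(0))\big).$$

Lemma 6.2 gives $[x]_T\le0.96[x]_T+C\|x(0)\|$. Hence $[u]\le C\|x(0)\|$, uniformly in $T$. Moreover,

$$\frac{d}{dt}(\mathcal Lu)(t)=\int_0^\infty Ae^{-A\tau}D\big(u(t)-u(t-\tau)\big)d\tau$$

has norm at most $C[u]$. So $\|\dot x(t)\|\le C\|x(0)\|$, and (17) gives $\sup_{t\ge0}\|x(t)\|\le C\|x(0)\|$.

This proves stability and boundedness. The limit set of a bounded solution consists of solutions bounded on $\mathbb R$, so it equals $\{0\}$. ∎

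*Proof of Theorem 6.1.* We use the following special case of Liu et al. (2025, Corollary 8). Let $Y_t$ be a finite irreducible aperiodic chain, let the step sizes be as in the theorem, and let

$$Q_{t+1}=Q_t+\alpha_t\big(H(Q_t,Y_{t+1})+f(Y_{t+1})\big),$$

where each $H(\cdot,y)$ is Lipschitz and positively homogeneous. Write $\bar H$ and $\bar f$ for the stationary means. If the origin is globally asymptotically stable for $\dot Q=\bar H(Q)$, then $Q_t$ converges almost surely to a bounded invariant set of $\dot Q=\bar H(Q)+\bar f$. Invariance here is in both time directions.

Substituting $\bar r_t=c_0+\eta\mathbf 1^\top Q_t$ puts (2) in this form, with $Y_{t+1}=(i_t,s'_t)$ and $f(Y_{t+1})=(r_{t+1}-c_0)e_{i_t}$. The homogeneous equation is (16), with $F$ the Bellman optimality operator for zero rewards. The full equation, written in $x=Q-Q_\infty$, is (16) with $F(x)=\mathcal T(Q_\infty+x)-\mathcal TQ_\infty$. Lemma 6.3 applies to both, so the invariant set is $\{Q_\infty\}$. ∎

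## 7. Case Studies

We evaluate the theorems at the problem sizes of the off-policy examples in Chen et al. (2025), and on a larger table. All numbers come from (8) and (10), and none from simulation.

| Table size $n$ | $\gamma$ | Every admissible run converges | Some admissible run diverges |
|---|---|---|---|
| 2 | any | every $\eta$ | never |
| 3 | 0.99 | $\eta\le0.0102$ | $0.0107\le\eta\le0.31$ |
| 7 | 0.99 | $\eta\le0.00202$ | $0.00204\le\eta\le0.70$ |
| 100 | 0.9 | $\eta\le0.00113$ | $0.00114\le\eta\le0.87$ |

For $n=2$, condition (8) reduces to $\gamma<1$. This is a tabular counterpart of the two-state lemma of Chen et al. (2025), valid under arbitrary exploration. It already fails for three states.

For $n=7$, the divergent instance is the target chain of Baird's example with a lookup table. Uncentered TD converges there under every admissible run. The convergence that Chen et al. (2025) observed was under a fixed behavior policy and other features, so the two findings are consistent.

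For large tables, safety requires $\kappa\le(1-\gamma)/\gamma$. By Section 3.1, the restoring rate of the offset then improves by a factor of at most $1+1/\gamma$. From zero initialization, at least the fraction $\gamma/(1+\gamma)$ of the mean value remains in the table. This limit concerns the gain that is used forever. Theorem 4.1 allows any initialization, so one may use a large gain for a fixed initial period and then switch to a gain satisfying (8).

A natural attempt to avoid the limit is to give pair $i$ its own gain $\eta_i\ge0$, so that $\bar r_t=c_0+\sum_i\eta_iQ_t(i)$. This covers relative Q-learning with any baseline distribution, including a single reference pair.

**Lemma 7.1.** *Let $\gamma>1/2$ and $\kappa>(1-\gamma)/(2\gamma-1)$. For all large $n$ and all nonnegative gains with sum $\kappa$, some MDP with $n$ pairs has a divergent admissible run.*

*Proof.* Use the star, with the hub at a pair of least gain, so that $\eta_n\le\kappa/n$. The recursion is (9) with $B=I-\gamma \mathbf P+\mathbf 1(\eta_1,\dots,\eta_n)$, and the proof of Lemma 5.2(i) applies unchanged. Let one phase sample the leaves uniformly, and let the next sample the hub.

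Put $\kappa'=\kappa-\eta_n$. The leaf block of $B$ has eigenvalues $1$ and $1+\kappa'$. As $\tau\to\infty$, the first phase therefore sends every leaf to $(\gamma-\eta_n)x(n)/(1+\kappa')$. After the second phase, $x(n)$ has been multiplied by

$$-\frac{(\gamma-\eta_n)\,\kappa'}{(1+\kappa')(1-\gamma+\eta_n)}.$$

This number is an eigenvalue of the limiting cycle matrix. As $n\to\infty$, its modulus tends to $\gamma\kappa/\big((1+\kappa)(1-\gamma)\big)>1$, uniformly over the gains. ∎

Thus on large tables, no allocation of the gain safely improves the restoring rate by more than a factor of $2\gamma/(2\gamma-1)$. This bound and $1+1/\gamma$ both tend to $2$ as $\gamma\to1$.

## 8. Conclusion and Future Work

Centered Q-learning keeps the guarantee of Q-learning on all finite MDPs exactly when $\gamma(1+\kappa)\le1$. At any fixed gain and any positive discount factor, it loses the guarantee on a sufficiently large table, and we have determined that size up to a constant. The large improvements in the restoring rate that motivate centering therefore require some assumption on exploration.

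The following questions remain open:

(1) the boundary for $\epsilon$-greedy and softmax exploration, since our convergence theorem covers their admissible runs but our counterexamples use periodic or cyclic sampling;

(2) the exact boundary for time-invariant MDPs of each fixed size, which lies between (8) and (10) for small gains;

(3) the best constant in Theorem 6.1, where we have not optimized $1/10$;

(4) the corresponding boundaries for $\lambda$-returns and actor-critic methods.

## Impact Statement

This work is theoretical. Its practical implication is that a centering gain tuned under one exploration scheme may be unstable under another, while a gain satisfying (8) is stable under all admissible schemes.
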